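# Fermionic partial tomography from a counting identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Zhao, Rubin, and Miyake on classical shadows generated by even permutations of the Majorana operators of $n$ fermionic modes. Under this ensemble, a Majorana operator of degree $2k$ has squared shadow norm $\binom{2n}{2k}/\binom nk$. For $k\le n/2$, all entries of the $k$-body reduced density matrix ($k$-RDM) can be estimated to error $\varepsilon$, with high probability, from $O[\binom nk k^{3/2}\log(n)/\varepsilon^2]$ copies. No subgroup of Gaussian Clifford unitaries has a smaller worst-case norm at a given degree. Our proof rests on two facts about a single shot: each Majorana operator is either measured exactly or erased, and exactly $\binom nk$ operators of degree $2k$ are measured. The second fact is a sum rule that yields both the norm and its optimality, without frames, characters, or enumeration of permutations. We also extend the worst-case variance bound to unbiased single-shot estimators under any distribution of Gaussian unitaries.

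---

*Introduction.*—Energies and correlation functions of interacting fermions are determined by few-body RDMs, so the cost of measuring these matrices is a basic question in quantum simulation. Zhao, Rubin, and Miyake [1] addressed it with classical shadows [2], using random permutations of the Majorana operators. Their main theorem has three parts: a formula for the shadow norm, a bound on the number of samples, and an optimality statement among Gaussian Clifford subgroups.

The norm has since been derived along two lines. One uses symmetry. It includes the original argument, by tight frames and characters, and later work on moments and representations of the matchgate group [3–5]. The other identifies each eigenvalue of the measurement channel with the probability that an operator is rotated to diagonal form. O'Gorman [6] did this for the full symmetric group, in the work closest to ours. There are also versions for other Clifford ensembles [7, 8] and in terms of perfect matchings [9]. Sample bounds then follow from general results [1, 2, 10]. For the optimality statement, the only proof we know is the original one.

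In this Letter, we obtain all three parts from the first two moments of one random variable with values in $\{0,\pm1\}$. The probabilistic reading of the eigenvalues is taken from the works above. Counting the operators visible in one basis is also an existing idea. It bounds the number of measurement settings in Ref. [11] and qubit shadow norms in Ref. [12] (see also Ref. [13]), and Ref. [1] offers it as intuition for the theorem. Our contribution is to make this count the proof. Written as an exact sum rule, it gives the norm and its optimality together.

*Majorana operators and RDMs.*—For modes $p=0,\dots,n-1$, let $\gamma_{2p}=a_p+a_p^\dagger$ and $\gamma_{2p+1}=-i(a_p-a_p^\dagger)$. Write $\mathcal C_{2n,2k}$ for the family of $2k$-element subsets $\mu=\{\mu_1<\dots<\mu_{2k}\}$ of $\{0,\dots,2n-1\}$, and set

$$
\Gamma_\mu=(-i)^k\gamma_{\mu_1}\cdots\gamma_{\mu_{2k}}. \tag{1}
$$

As in Ref. [1], estimating the $k$-RDM of $\rho$ means estimating $\operatorname{tr}(\Gamma_\mu\rho)$ for all $\mu$ of size $2,4,\dots,2k$. A product of $2k$ ladder operators is an average of such operators and the identity, multiplied by phases. The RDM entries therefore inherit the same additive error.

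*Classical shadows.*—In one shot, we draw $U$ from an ensemble $\mathcal U$, apply it to $\rho$, and measure the occupation numbers $z\in\{0,1\}^n$. Let $\mathbb E_\rho$ denote the average over $U$ and $z$. The measurement channel, the shadow, and the shadow norm are [2]

$$
\begin{gathered}
\mathcal M(\rho)=\mathbb E_\rho\big[U^\dagger|z\rangle\langle z|U\big],\qquad
\hat\rho=\mathcal M^{-1}\big(U^\dagger|z\rangle\langle z|U\big),\\
\|O\|_{\mathcal U}^2=\max_\sigma\,\mathbb E_\sigma\big[\langle z|U\mathcal M^{-1}(O)U^\dagger|z\rangle^2\big],
\end{gathered} \tag{2}
$$

where $\sigma$ runs over states. The inverse is taken on the range of $\mathcal M$. An observable outside that range is assigned infinite norm.

*Gaussian Clifford measurements as erasures.*—A fermionic Gaussian unitary rotates the $\gamma_a$ by a matrix in $\mathrm{SO}(2n)$. If it is also Clifford, the rotation is a signed permutation, so

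$$
U\Gamma_\mu U^\dagger=\pm\Gamma_{\pi(\mu)} \tag{3}
$$

for a permutation $\pi$ of the $2n$ indices. The ensemble $\mathcal U_{\rm FGU}$ of Ref. [1] takes the rotation to be a uniformly random even permutation matrix. Thus $\pi$ is uniform on the alternating group $\mathrm{Alt}(2n)$.

We say that $U$ *covers* $\mu$ if $\pi(\mu)$ is a union of pairs $\{2p,2p+1\}$. For any distribution $\mathcal U$ of Gaussian Clifford unitaries, define

$$
Y_\mu=\langle z|U\Gamma_\mu U^\dagger|z\rangle,\qquad p_\mu=\Pr_{U\sim\mathcal U}[U\text{ covers }\mu]. \tag{4}
$$

If $U$ covers $\mu$, then $Y_\mu$ is the outcome of measuring $\Gamma_\mu$ on $\rho$. Otherwise the outcome is erased and $Y_\mu=0$. This gives $\|\Gamma_\mu\|_{\mathcal U}^2=1/p_\mu$. Since each $U$ covers exactly $\binom nk$ sets of size $2k$, we obtain the sum rule

$$
\sum_{\mu\in\mathcal C_{2n,2k}}\|\Gamma_\mu\|_{\mathcal U}^{-2}=\binom nk . \tag{5}
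$$

The right-hand side does not depend on the ensemble. With $\lambda_{n,k}=\binom nk/\binom{2n}{2k}$, the result reads as follows.

**Theorem 1** (Zhao, Rubin, and Miyake). *Let $n\ge2$ and $1\le k\le n$.*

*(i) Every $\mu\in\mathcal C_{2n,2k}$ satisfies*

$$
\|\Gamma_\mu\|^2_{\rm FGU}=\lambda_{n,k}^{-1}=\binom nk R_{n,k},\qquad
\sqrt{\pi k\,\frac{n-k}{n+1/2}}\le R_{n,k}\le\sqrt{\pi(k+1/2)}. \tag{6}
$$

*In particular, $R_{n,k}\approx\sqrt{\pi k}$ for $1\ll k\ll n$.*

*(ii) Let $\varepsilon,\delta\in(0,1)$ and $\kappa=\min(k,\lfloor n/2\rfloor)$. For any state $\rho$, average $M$ independent shadows from $\mathcal U_{\rm FGU}$, where*

$$
M\ge\frac{4}{\varepsilon^2}\binom n\kappa\sqrt{\pi(k+1/2)}\,\Big[2k\ln(2n)+\ln\frac2\delta\Big]. \tag{7}
$$

*With probability at least $1-\delta$, the estimates of $\operatorname{tr}(\Gamma_\mu\rho)$ for all $\mu\in\bigcup_{j=1}^k\mathcal C_{2n,2j}$ have error at most $\varepsilon$. For $k\le n/2$ and fixed $\delta$, it therefore suffices to take $M=O[\binom nk k^{3/2}\log(n)/\varepsilon^2]$.*

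*(iii) Let $\mathcal U$ be any distribution of Gaussian Clifford unitaries, such as the uniform distribution on a subgroup. Then $\max_{\mu\in\mathcal C_{2n,2k}}\|\Gamma_\mu\|_{\mathcal U}^2\ge\lambda_{n,k}^{-1}$. If $\mathcal U$ has a smaller norm than $\mathcal U_{\rm FGU}$ for one $\mu\in\mathcal C_{2n,2k}$, it has a larger norm for another.*

Section B of the Supplemental Material (SM) contains the proof. The sum rule fixes the total of the covering probabilities, so the smallest of them is largest when they are all equal. Even permutations make them equal.

Our statement spells out two points that Ref. [1] leaves implicit. The binomial coefficient in the sample bound must stop growing at $k=\lfloor n/2\rfloor$, and optimality concerns the worst operator of a given degree. Section D of the SM shows that the statement is false without these provisions.

*Extension beyond Clifford ensembles.*—For a general Gaussian unitary, $Y_\mu$ may take any value in $[-1,1]$, but the squares of the $Y_\mu$ still sum to $\binom nk$. This extends the lower bound to continuous ensembles and to other ways of processing the outcome.

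**Theorem 2.** *Let $1\le k\le n$, and draw $U$ from any fixed distribution of Gaussian unitaries. Suppose that, for each $\mu\in\mathcal C_{2n,2k}$, a real function $f_\mu(U,z)$ has mean $\operatorname{tr}(\Gamma_\mu\rho)$ in every state $\rho$. Then some $f_\mu$ has variance at least $\lambda_{n,k}^{-1}$ in the maximally mixed state.*

This is proved in Sec. C of the SM. It is not needed for Theorem 1.

*Comparison with earlier proofs.*—The table sets each step beside the shortest earlier treatment we know.

| Step | Earlier treatment | This work |
|---|---|---|
| Channel and norm in terms of $p_\mu$ | Action of the channel on Pauli or Majorana operators, then a second-moment calculation [6–9] | Two moments of $Y_\mu$ |
| Value of $p_\mu$ | Enumeration of permutations or matchings [6, 9] | Sum rule and symmetry |
| Optimality | Tight frames and irreducibility [1] | The same sum rule |
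| Sample bound | Bernstein's inequality or median of means [1, 2] | Chernoff's method with $e^x\le1+x+x^2$ |

The first and last rows are modest streamlinings of known arguments. The main saving is in the middle rows, where one identity replaces both the enumeration and the representation theory.

*Conclusions.*—The main theorem of Ref. [1] follows from Born's rule, one count, and an elementary tail bound. The only property of $\mathrm{Alt}(2n)$ used is that it acts transitively on subsets of size $2k$. Our argument treats individual Majorana operators. Sharp variances for their linear combinations involve joint covering probabilities, for which we refer to Refs. [3, 6, 9].

---

## Supplemental Material

### A. Notation and elementary facts

For a set $\mu$ of any size $m$, put $\Gamma_\mu=(-i)^{m(m-1)/2}\gamma_{\mu_1}\cdots\gamma_{\mu_m}$, which agrees with Eq. (1) for even $m$. These $4^n$ operators are Hermitian, square to the identity, and form an orthogonal basis for the trace inner product. Definition (4) applies to all of them.

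Under a qubit encoding, the $\gamma_a$ are distinct Pauli operators. A Gaussian Clifford unitary maps each one to a linear combination of the $\gamma_b$ that is also a Pauli operator. Such a combination has a single term, which gives Eq. (3).

Both $\gamma_{2p}$ and $\gamma_{2p+1}$ act on $|z\rangle$ by flipping the bit $z_p$, up to a phase. Hence $\Gamma_\nu$ is diagonal if $\nu$ is a union of pairs $\{2p,2p+1\}$, and it has zero diagonal otherwise.

### B. Analysis of Gaussian Clifford ensembles

We now prove Theorem 1. The only outside result needed is Wallis's classical inequality, stated in Eq. (B3).

#### 1. The law of a single shot

**Lemma 3.** *For any distribution $\mathcal U$ of Gaussian Clifford unitaries, any state $\rho$, and any $\mu$,*

$$
Y_\mu\in\{0,\pm1\},\qquad \mathbb E_\rho[Y_\mu]=p_\mu\operatorname{tr}(\Gamma_\mu\rho),\qquad \mathbb E_\rho[Y_\mu^2]=p_\mu. \tag{B1}
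$$

*Consequently $\|\Gamma_\mu\|_{\mathcal U}^2=1/p_\mu$, and $\operatorname{tr}(\Gamma_\mu\hat\rho)=Y_\mu/p_\mu$ when $p_\mu>0$.*

*Proof.* If $U$ does not cover $\mu$, then $U\Gamma_\mu U^\dagger$ has zero diagonal, so $Y_\mu=0$. If it does, each measurement vector $U^\dagger|z\rangle$ is an eigenvector of $\Gamma_\mu$ with eigenvalue $Y_\mu=\pm1$. By Born's rule, the mean of $Y_\mu$ given $U$ is then $\operatorname{tr}(\Gamma_\mu\rho)$. Averaging over $U$ proves Eq. (B1).

By definition, $\mathbb E_\rho[Y_\mu]=\operatorname{tr}[\Gamma_\mu\mathcal M(\rho)]$. The first moment therefore says that $\mathcal M$ multiplies the $\Gamma_\mu$ coefficient of every density matrix by $p_\mu$. By linearity, it does the same for every operator. If $p_\mu=0$, then $\Gamma_\mu$ is outside the range and its norm is infinite. Otherwise, Eq. (2) gives the estimator $Y_\mu/p_\mu$ and the squared norm $p_\mu/p_\mu^2$. ∎

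#### 2. The shadow norm and its optimality

There are $\binom nk$ unions of $k$ pairs, and $\pi$ permutes $\mathcal C_{2n,2k}$. So every $U$ covers exactly $\binom nk$ members of $\mathcal C_{2n,2k}$. Averaging over $U$ gives

$$
\sum_{\mu\in\mathcal C_{2n,2k}}p_\mu=\binom nk, \tag{B2}
$$

which is Eq. (5). In other words, the $p_\mu$ of degree $2k$ have average $\lambda_{n,k}$ in every ensemble.

*Proof of (i).* Any $\mu,\nu\in\mathcal C_{2n,2k}$ satisfy $\nu=\tau(\mu)$ for some even permutation $\tau$: take any permutation that maps $\mu$ to $\nu$ and, if it is odd, follow it by a swap of two elements of $\nu$. Under $\mathcal U_{\rm FGU}$, the permutations $\pi\tau$ and $\pi$ have the same distribution, so $p_\nu=p_\mu$. All the $p_\mu$ thus equal their average $\lambda_{n,k}$, and Lemma 3 gives the norm.

To estimate it, let $w_m=4^m/\binom{2m}{m}=\prod_{i=1}^m\frac{2i}{2i-1}$. This sequence is increasing, and Wallis's inequality states that

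$$
\sqrt{\pi m}\le w_m\le\sqrt{\pi(m+1/2)}\qquad(m\ge0). \tag{B3}
$$

Writing out the factorials gives $R_{n,k}=\binom{2n}{2k}/\binom nk^2=w_kw_{n-k}/w_n$. Both bounds in Eq. (6) follow, the upper one because $w_{n-k}\le w_n$. ∎

*Proof of (iii).* The $p_\mu$ have average $\lambda_{n,k}$. Hence the smallest is at most $\lambda_{n,k}$, and if one exceeds $\lambda_{n,k}$, another falls below it. Take reciprocals and apply Lemma 3. ∎

#### 3. The number of samples

*Proof of (ii).* We use Chernoff's method [14]. Fix $\mu$ of size $2j\le2k$, and write $p=\lambda_{n,j}$ and $g=\operatorname{tr}(\Gamma_\mu\rho)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, Eq. (B1) gives

$$
\mathbb E_\rho\big[e^{tY_\mu}\big]\le1+tpg+t^2p\le e^{tpg+t^2p}\qquad(|t|\le1).
$$

Let $S$ be the sum of $Y_\mu$ over the $M$ shots, so that the estimate of $g$ is $S/(Mp)$. By independence, $\mathbb E\,e^{t(S-Mpg)}\le e^{Mpt^2}$. Markov's inequality at $t=\pm\varepsilon/2$ yields

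$$
\Pr\Big[\Big|\frac S{Mp}-g\Big|\ge\varepsilon\Big]\le2e^{-Mp\varepsilon^2/4}. \tag{B4}
$$

By part (i) and $\binom nj\le\binom n\kappa$, we have $1/p\le\binom n\kappa\sqrt{\pi(k+1/2)}$. Under condition (7), the right-hand side of Eq. (B4) is therefore at most $\delta/(2n)^{2k}$. There are at most $(2n)^{2k}$ sets $\mu$ to consider, since each is the set of entries of some sequence of $2k$ indices. A union bound completes the proof. ∎

### C. Analysis of general Gaussian ensembles

*Proof of Theorem 2.* Conjugation by a Gaussian unitary preserves the real span of the degree-$2k$ Majorana operators [3, Eq. (9)]. It also preserves the trace inner product, so it acts on that span by an orthogonal matrix. Thus the vector $(Y_\mu)_{\mu\in\mathcal C_{2n,2k}}$ has the same length as $(\langle z|\Gamma_\mu|z\rangle)_{\mu\in\mathcal C_{2n,2k}}$, which gives

$$
\sum_{\mu\in\mathcal C_{2n,2k}}Y_\mu^2=\binom nk\qquad\text{for all }U,z .
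$$

Let $\mathbb E_0$ denote the average in the maximally mixed state, where $z$ is uniform. By the identity above, some $\mu$ has $\mathbb E_0[Y_\mu^2]\le\lambda_{n,k}$.

In the state $(I+\Gamma_\mu)/2^n$, the outcome $z$ has probability $(1+Y_\mu)/2^n$ given $U$. Unbiasedness in these two states gives $\mathbb E_0[f_\mu]=0$ and $\mathbb E_0[f_\mu(1+Y_\mu)]=1$. The Cauchy–Schwarz inequality, used as in the Chapman–Robbins bound [15], now gives

$$
1=\mathbb E_0[f_\mu Y_\mu]^2\le\mathbb E_0[f_\mu^2]\;\mathbb E_0[Y_\mu^2]\le\lambda_{n,k}\operatorname{Var}_0[f_\mu].\qquad∎
$$

### D. Remarks on the original formulation

#### 1. The range of $k$

At $k=n$, the sample bound printed in Ref. [1] would read $O(n^{3/2}\log(n)/\varepsilon^2)$. However, the task then includes operators of degree $2\lfloor n/2\rfloor$, whose covering probability is exponentially small by Eq. (6). With polynomially many shots, a given such operator is never covered, with probability tending to one. Its estimate is then $0$, while its expectation in an eigenstate is $\pm1$. The printed bound therefore cannot hold for all $k$, and Eq. (7) gives the form that does.

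#### 2. The meaning of optimality

A subgroup can do better on a single operator, even if it is informationally complete for even observables. Take $n=3$ and the group generated by the cycles $(0\,1\,2)$ and $(3\,4\,5)$. The six two-element sets within one cycle have $p_\mu=1/3$, and the nine that meet both cycles have $p_\mu=1/9$. Degree four follows by taking complements, so every even set has $p_\mu>0$. The squared norms are $3$ and $9$, compared with $5$ for $\mathcal U_{\rm FGU}$. This is the trade-off described in Theorem 1(iii).

#### 3. Transitivity and irreducibility

The Supplemental Material of Ref. [1] asserts that $\mathrm{Alt}(2n)$ acts irreducibly on the Majorana operators of each degree. This fails for $n\ge2$. The operator $\sum_a\gamma_a$ is fixed by unsigned permutations, so the commutators $[\sum_a\gamma_a,\gamma_b]$ span a nonzero invariant subspace in degree two. They sum to zero over $b$, so its dimension is at most $2n-1<\binom{2n}2$. The theorem is unaffected, because Sec. B needs only transitivity on index sets.
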